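\documentclass[10pt,a4paper,fleqn]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{cond}[theorem]{Condition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\QA}{\mathrm{QA}}

\begin{document}

\title{Optimality of Compact Linearizations for Binary Quadratic Problems subject to Assignment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many constraints, other than variable bounds, are needed to linearize a binary quadratic problem without weakening the standard linear programming relaxation. Arbitrary auxiliary variables and coefficients are allowed. For the quadratic assignment problem of order $q$ and each fixed $s\ge2$, the minimum is $(1+o(1))\,q^3/(s-1)$ if the total number of inequalities is limited to any value between $q^{s+2}$ and $o(q^{s+3})$. In particular, the compact linearization of Liberti and Mallach is asymptotically optimal among all such formulations with $o(q^5)$ variables. We obtain a corresponding formula for every interaction graph. For unconstrained problems with $n$ variables, the optimum at polynomial size is $\Theta(n^2/\log n)$. Finally, we show that even a linearization tailored to the objective function can need $\Omega(n^2)$ inequalities in the unconstrained case, which is tight, and $\Omega(q^3)$ for quadratic assignment.
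\end{abstract}

\section{Introduction}

The subject of this paper is the number of linear constraints needed to replace the products in a binary quadratic program. Let $N=\{1,\dots,n\}$, let $A_k\subseteq N$, $k\in K$, be index sets, and let $E$ be a nonempty set of two-element subsets of $N$. We consider programs of the form
\begin{align}
\min\;& c^Tx+d^Ty \nonumber\\
\text{s.t.}\;& \textstyle\sum_{i\in A_k}x_i=1 &&\text{for all }k\in K \label{assign}\\
& y_{ij}=x_ix_j &&\text{for all }\{i,j\}\in E \label{prod}\\
& x_i\in\{0,1\} &&\text{for all }i\in N. \nonumber
\end{align}
Here $y_{ij}$ and $y_{ji}$ are the same variable. Further linear constraints on $x$ and $y$ may be present, but they take no part in the linearization. We write $X$ for the set of binary solutions of \eqref{assign}.

The \emph{standard linearization} of Glover and Woolsey~\cite{GW} replaces \eqref{prod} by
\begin{equation}\label{std}
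y_{ij}\ge0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1 .
\end{equation}
Apart from variable bounds, this takes $3|E|$ constraints. With the help of \eqref{assign}, far fewer can suffice for a linear programming (LP) relaxation that is at least as strong. We ask for the minimum over all linear systems.

\emph{Related Work.}
Liberti's \emph{compact linearization}~\cite{Liberti} multiplies selected assignment constraints by selected variables. It is a partial application of the reformulation-linearization technique~\cite{AS} and extends the model of Frieze and Yadegar~\cite{FY} for the quadratic assignment problem (QAP). Mallach~\cite{Mallach} corrected the conditions on the selection and showed how to compute a smallest selection that satisfies them. In~\cite{Mallach2}, he gave a complete proof that the resulting equations imply \eqref{std}, extended the method to inequalities, and derived a model with $q^3-q^2$ additional equations for the QAP of order $q$. The minimization in these papers is over one prescribed family of constraints. Lower bounds on the number of rows taken from other prescribed families were recently given by Angulo and Dey~\cite{AD}.

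A second line of work linearizes only the objective function. Glover~\cite{Glover} needs $O(n)$ variables and constraints for this, and Kaufman and Broeckx~\cite{KB} need $O(q^2)$ for the QAP. With coefficients derived from an optimal dual solution, models with $O(n)$ constraints even attain the optimal value of the standard relaxation; see Adams, Forrester and Glover~\cite{AFG}, Hansen and Meyer~\cite{HM}, and Punnen and Kaur~\cite{PK}. This guarantee concerns a single vector $c$ and does not compare the relaxations at every point.

Lower bounds for arbitrary linear systems are studied in the theory of extended formulations~\cite{Yannakakis,FMPTW}. Like that theory, we start from the nonnegative factorization supplied by Farkas' lemma. Extension complexity, however, counts inequalities and disregards equations, so it does not register the saving achieved by Liberti. For linearizations of a single objective function, the best published lower bounds that we know of are $\Omega(n\log n)$. They follow from the results of Goemans~\cite{Goemans} on the permutahedron and of Aprile et al.~\cite{AFFHM} on bipartite stable set polytopes. The idea of bounding nonnegative rank through the orders of magnitude of the entries, which we use in Sect.~\ref{s:tailored}, appears in the work of Shitov~\cite{Shitov}.

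\emph{Contribution.}
Our main result, Theorem~\ref{thm:main}, is a lower bound on the number of constraints of \emph{any} linearization that implies \eqref{std}, in terms of its total number of inequalities. To our knowledge, it is the first bound of this kind. For quadratic assignment and semi-assignment problems with a growing number of labels, it has the correct leading constant on every interaction graph. The compact linearization turns out to be asymptotically optimal until the number of variables grows by a factor proportional to the number of labels. From there on, Dantzig--Wolfe formulations on larger and larger clusters are optimal. For unconstrained problems, a formulation with $n^{2-\varepsilon}$ constraints needs $2^{\Omega(n^\varepsilon)}$ variables. For disjoint sets $A_k$ and arbitrary products between them, we determine the optimum at polynomial size up to a logarithmic factor.

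Theorem~\ref{thm:tailored} then treats models that are built for one objective function and need not represent individual products. For every $E$, some unconstrained objective function requires $\Omega(|E|)$ inequalities. This remains true if the relaxation error may exceed that of \eqref{std} by any prescribed factor. Hence no general method combines the size of Glover's linearization with the strength of the standard one.

\emph{Outline.}
Sect.~\ref{s:strong} defines the admissible linearizations and describes the constructions that will prove optimal. The lower bounds on the number of constraints are derived in Sect.~\ref{s:rows}. Sect.~\ref{s:tailored} deals with tailored linearizations, and Sect.~\ref{s:concl} states what remains unresolved.

\section{Strong Linearizations for Binary Quadratic Problems}\label{s:strong}

Consider a system of linear equations and inequalities in variables $z=(x,z')$, where $z'$ is any vector of auxiliary variables. Let $Z$ be its set of real solutions, and let an affine function $y_{ij}(z)$ be given for each $\{i,j\}\in E$. We call this a \emph{strong linearization} if two conditions hold.

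\begin{cond}\label{c:valid}
Each $x\in X$ extends to a point $z^x\in Z$ such that $y_{ij}(z^x)=x_ix_j$ for all $\{i,j\}\in E$.
\end{cond}

\begin{cond}\label{c:strong}
The inequalities \eqref{std} hold on $Z$ for all $\{i,j\}\in E$.
\end{cond}

An inequality in a single variable is a \emph{bound}. All other inequalities and all equations are \emph{constraints}, and $m$ denotes their number. Thus $m$ is the number of rows of the LP, which is the quantity that compact linearization aims to reduce. The \emph{size} $r$ is the number of all inequalities, bounds included. Once redundant bounds are deleted, a system with $\nu$ variables has size at most $2\nu+m$.

We will mostly work with two classes of problems. Let $G=(V,D)$ be a graph without isolated vertices, and let $[q]=\{1,\dots,q\}$ be a set of $q\ge2$ labels. The variable $x_{va}$ indicates that vertex $v$ receives label $a$.
\begin{itemize}
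\item In the \emph{semi-assignment problem} $\SA(G,q)$, every vertex receives exactly one label. The products are $x_{va}x_{wb}$ for all $vw\in D$ and $a,b\in[q]$.
\item In the \emph{assignment problem} $\QA(G)$, we have $q=|V|\ge3$, and every label must also be used exactly once. The products are as before, but with $a\ne b$.
\end{itemize}
The general QAP is $\QA(G)$ for a complete graph. The unconstrained problem with product graph $G$ becomes $\SA(G,2)$ when complemented variables are added. This costs $|V|$ equations and preserves strength, since complementing a factor only permutes the four inequalities \eqref{std}.

For an integer $s\ge2$, an \emph{$s$-cover} of $G$ is a family $\mathcal C$ of vertex sets, called clusters, such that every cluster has at most $s$ vertices and every edge lies in a cluster. Define
\[
\tau_s(G)=\min\Big\{\sum_{C\in\mathcal C}|C| \;\Big|\; \mathcal C\text{ is an $s$-cover of }G\Big\}.
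\]
A cluster $C$ contains at most $|C|(s-1)/2$ edges. Therefore
\begin{equation}\label{tau}
\tau_2(G)=2|D|\qquad\text{and}\qquad \tau_s(G)\ge\max\Big\{|V|,\ \frac{2|D|}{s-1}\Big\}.
\end{equation}

Every cover gives a formulation in the manner of Dantzig and Wolfe~\cite{DW}. This construction is well known; compare the clique-based linearizations of Gueye and Michelon~\cite{GM}. For each $C\in\mathcal C$ and each map $\pi\colon C\to[q]$, injective in the case of $\QA(G)$, introduce a variable $z_{C,\pi}\ge0$. Impose \eqref{assign} and
\begin{equation}\label{cluster}
\sum_{\pi:\,\pi(v)=a}z_{C,\pi}=x_{va}\qquad\text{for all }C\in\mathcal C,\ v\in C,\ a\in[q].
\end{equation}
For each edge $vw$, choose one cluster $C$ that contains it, and let $y_{va,wb}$ be the sum of the $z_{C,\pi}$ with $\pi(v)=a$ and $\pi(w)=b$.

\begin{lemma}\label{l:cluster}
This is a strong linearization with $|K|+q\sum_{C\in\mathcal C}|C|$ constraints and size at most $|\mathcal C|q^s$. In particular, $|K|+q\tau_s(G)$ constraints can be attained with size at most $|D|q^s$.
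\end{lemma}

\begin{proof}
Given $x\in X$, set $z_{C,\pi}=1$ if $\pi$ is the labeling that $x$ induces on $C$, and $z_{C,\pi}=0$ otherwise. This verifies Condition~\ref{c:valid}. In any solution, the variables of a cluster form a probability distribution. By \eqref{cluster}, the numbers $x_{va}$, $x_{wb}$ and $y_{va,wb}$ are the probabilities of two events and of their intersection, so they satisfy \eqref{std}. Finally, an inclusion-minimal optimal cover has at most $|D|$ clusters.
\end{proof}

For $s=2$, the auxiliary variables are the products themselves, and \eqref{cluster} arises by multiplying the assignment constraint of a neighbor of $v$ by $x_{va}$. For $\SA(G,q)$, this is the compact linearization computed by the algorithm in~\cite{Mallach}. For the general QAP, it is the model with $q^3-q^2$ additional equations from~\cite{Mallach2}.

\section{The Minimum Number of Constraints}\label{s:rows}

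A strong linearization proves the inequality $x_j\ge0$ in many ways, namely once for each product through the identity $x_j=y_{ij}+(x_j-y_{ij})$. Every such proof uses a linear combination of the constraints. We will show that many of these combinations are linearly independent unless the size is large.

Throughout this section, the problem is either $\QA(G)$ or \emph{disjoint}. The latter means that the sets $A_k$ partition $N$, each has at least two elements, and the two factors of each product belong to different sets. Clearly, $\SA(G,q)$ is disjoint.

Fix a strong linearization and the points $z^x$. Adding slack variables turns all constraints into equations and changes neither $m$ nor $r$. We then delete redundant bounds, so that each variable has at most one on either side, and substitute every variable whose two bounds coincide. No $x_i$ is substituted, since each takes both values on $X$. These steps can only decrease $m$ and $r$, so it suffices to prove our lower bounds for the resulting system.

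Number the bounds $1,\dots,r$, and let $u_t(z)\ge0$ be the slack of bound $t$. Let $\mathcal L$ be the linear span of the $m$ affine functions that the equations set to zero. By Condition~\ref{c:strong} and Farkas' lemma, for each ordered pair $(i,j)$ with $\{i,j\}\in E$, there are $\alpha^{ij},\beta^{ij}\in\mathbb R_{\ge0}^r$ with
\begin{equation}\label{farkas}
y_{ij}\equiv\sum_t\alpha^{ij}_tu_t,\qquad x_j-y_{ij}\equiv\sum_t\beta^{ij}_tu_t\pmod{\mathcal L}.
\end{equation}
The nonnegative constant terms permitted by Farkas' lemma are zero, because both left-hand sides vanish at $z^x$ if $x_j=0$. We choose $\alpha^{ij}=\alpha^{ji}$ and put $\lambda^{ij}=\alpha^{ij}+\beta^{ij}$.

Call bound $t$ \emph{open} at $x\in X$ if $u_t(z^x)>0$. Let $X_t$ be the set of these $x$, and let
\[
P_t=\{j\in N\mid x_j=1\text{ for all }x\in X_t\}.
\]
Evaluating \eqref{farkas} at the points $z^x$ gives two facts.
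\begin{itemize}
\item[(F1)] If $\alpha^{ij}_t>0$, then $x_j=1$ and $x_i=1$ on $X_t$. If $\beta^{ij}_t>0$, then $x_j=1$ and $x_i=0$ on $X_t$.
\item[(F2)] If $x\in X$ and $x_j=1$, then some bound $t$ with $\lambda^{ij}_t>0$ is open at $x$.
\end{itemize}

\begin{lemma}\label{l:rank}
Let $x^0\in X$ and $J\subseteq\{j\in N\mid x^0_j=0\}$. For each $j\in J$, let $T_j$ be a set of bounds $t$ that satisfy $P_t\cap J=\{j\}$. Let $\Lambda_j$ be the matrix $(\lambda^{ij}_t)$ with one row for each $i$ such that $\{i,j\}\in E$ and one column for each $t\in T_j$. Then
\[
m\ge\sum_{j\in J}\rank\Lambda_j .
\]
\end{lemma}

\begin{proof}
We first check that $\lambda^{ij}_t=0$ if $t$ is a bound on an original variable $x_h$. In this case, $X_t$ is $X$ or is obtained from $X$ by fixing $x_h$. In a disjoint problem, this affects only one set $A_k$, so $x_i$ and $x_j$ are not both constant on $X_t$. In $\QA(G)$, since $q\ge3$, we can have $j\in P_t$ only if $X_t=\{x\in X\mid x_j=1\}$. Then $x_i$ is not constant on $X_t$, as it involves another vertex and another label. In both cases, (F1) gives $\lambda^{ij}_t=0$.

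Now let $\Lambda$ be the matrix whose rows are all vectors $\lambda^{ij}$ with $j\in J$. By (F1) and $x^0_j=0$, every nonzero column of $\Lambda$ belongs to a bound that is tight at $z^{x^0}$. These bounds therefore concern pairwise different variables, and all of these variables are auxiliary. By \eqref{farkas},
\[
\sum_t\lambda^{ij}_tu_t-x_j\in\mathcal L .
\]
For each nonzero column $t$, the variable of bound $t$ has the coefficient $\pm\lambda^{ij}_t$ in this function, with a sign that depends only on $t$. Hence $\rank\Lambda\le\dim\mathcal L\le m$.

The sets $T_j$ are pairwise disjoint. By (F1), a column $t\in T_j$ is zero in all rows $\lambda^{ij'}$ with $j'\in J\setminus\{j\}$. The columns in $\bigcup_jT_j$ thus form a block diagonal matrix with blocks $\Lambda_j$.
\end{proof}

We can now prove the main result. The proof extracts a cover of $G$ from the bounds that are open at a random feasible point. We write $(q)_k=q(q-1)\cdots(q-k+1)$.

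\begin{theorem}\label{thm:main}
Let $s\ge2$ be an integer.
\begin{itemize}
\item[(a)] Every strong linearization of $\SA(G,q)$ with $m$ constraints and size $r$ satisfies
\[
m\ge(q-1)\Big(\tau_s(G)-\frac{s(s+1)\,r}{q^{s+1}}\Big).
\]
\item[(b)] If $s<q$, every strong linearization of $\QA(G)$ with $m$ constraints and size $r$ satisfies
\[
m\ge(q-s)\Big(\tau_s(G)-\frac{2s(s+1)\,r}{(q)_{s+1}}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $x(v)$ for the label of $v$ under $x\in X$. For a bound $t$ with $X_t\neq\emptyset$, let $V_t$ be the set of vertices whose label is constant on $X_t$. Then $P_t$ consists of these vertices together with their labels. Call such a bound \emph{small} if $|V_t|\le s$ and \emph{large} otherwise.

Let $x\in X$ and $vw\in D$, and put $j=(v,x(v))$ and $i=(w,x(w))$. By (F1), we have $\lambda^{ij}_t=\alpha^{ij}_t=\lambda^{ji}_t$ for every $t$ that is open at $x$. By (F2), at least one of these numbers is positive. We \emph{assign} the edge $vw$ to the first bound $t$ that is open at $x$ and has $\alpha^{ij}_t>0$. Let $C_t(x)$ be the set of end vertices of the edges assigned to $t$. By (F1), $C_t(x)\subseteq V_t$.

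\emph{Step 1: independence at one vertex.} Let $j=(v,x(v))$, and let $T$ be any set of bounds $t$ with $v\in C_t(x)$. We claim that
\begin{equation}\label{triang}
\rank\,(\lambda^{ij}_t)_{i,\;t\in T}=|T| .
\end{equation}
For each $t\in T$, choose an edge $vw$ assigned to $t$ and take the row $i=(w,x(w))$. This row is positive in column $t$. It is zero in every earlier column of $T$, because all bounds in $T$ are open at $x$. We have found a triangular submatrix with positive diagonal.

\emph{Step 2: the small bounds nearly give a cover.} The nonempty sets $C_t(x)$ of the small bounds form an $s$-cover once we add every edge assigned to a large bound as a cluster of its own. A large bound with $|V_t|=k$ contributes at most $k(k-1)$ to the total cardinality of this cover, and it contributes only if $x\in X_t$. For uniformly distributed $x\in X$, this happens with probability at most $p_k$, where $p_k=q^{-k}$ in case (a) and $p_k=1/(q)_k$ in case (b). Consequently,
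\begin{equation}\label{cover}
\Ex\sum_{t\text{ small}}|C_t(x)|\ \ge\ \tau_s(G)-r\max_{s<k\le|V|}k(k-1)p_k ,
\end{equation}
where an empty maximum is zero.

When $k\ge3$ increases by one, $k(k-1)$ grows by a factor of at most $2$. At the same time, $p_k$ shrinks by a factor of at least $2$. The only exception is the step from $k=q-1$ to $k=q$ in case (b), where $p_k$ stays the same. The maximum in \eqref{cover} is therefore at most $s(s+1)p_{s+1}$ in case (a), and at most twice this number in case (b).

\emph{Step 3: proof of (a).} Fix $x^0\in X$ and let $J=\{(v,a)\mid a\ne x^0(v)\}$. For $j=(v,a)\in J$, let $x^j$ arise from $x^0$ by giving $v$ the label $a$, and put
\[
T_j=\{t\text{ small}\mid v\in C_t(x^j)\}.
\]
For $t\in T_j$, the set $P_t$ contains $j$ and lies in the support of $x^j$. Hence $P_t\cap J=\{j\}$. Lemma~\ref{l:rank} and \eqref{triang} give $m\ge\sum_{j\in J}|T_j|$.

Now choose $x^0$ uniformly, and write $a\equiv x^0(v)+b\pmod q$ with $1\le b<q$. For fixed $v$ and $b$, the point $x^j$ is uniform on $X$. Taking expectations yields
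\[
m\ge(q-1)\,\Ex\sum_{t\text{ small}}|C_t(x)|,
\]
and (a) follows from Step 2.

\emph{Step 4: proof of (b).} Fix $x^0$ and define $J$ as before. Every $j\in J$ has the form $(v,x^0(v'))$ for a unique ordered pair of distinct vertices $v,v'$. Let $x^j$ arise from $x^0$ by exchanging the labels of $v$ and $v'$, and put
\[
T_j=\{t\text{ small}\mid v\in C_t(x^j),\ v'\notin V_t\}.
\]
The support of $x^j$ meets $J$ only in $j$ and $(v',x^0(v))$. The requirement $v'\notin V_t$ excludes the latter from $P_t$. So again $P_t\cap J=\{j\}$ for $t\in T_j$, and $m\ge\sum_{j\in J}|T_j|$. If $x^0$ is uniform and $v,v'$ are fixed, then $x^j$ is uniform. Summing over $v$ and $v'$, we obtain
\[
m\ge\Ex\sum_{t\text{ small}}|C_t(x)|\,(q-|V_t|)\ge(q-s)\,\Ex\sum_{t\text{ small}}|C_t(x)| ,
\]
and (b) follows from Step 2.
\end{proof}

Together with Lemma~\ref{l:cluster}, the theorem identifies the optimum including its leading constant.

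\begin{corollary}\label{cor:sharp}
Fix $s\ge2$ and let $q\to\infty$, where $G=(V,D)$ may depend on $q$. Suppose that $r\ge|D|q^s$ and $r=o(|D|q^{s+1})$. Then, both for $\SA(G,q)$ and for $\QA(G)$, the minimum number of constraints of a strong linearization of size at most $r$ is
\[
(1+o(1))\,q\,\tau_s(G).
\]
For the general QAP, with $r\ge q^{s+2}$ and $r=o(q^{s+3})$, the minimum is $(1+o(1))\,q^3/(s-1)$.
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{l:cluster}, since $|K|\le2|V|\le2\tau_s(G)$. The terms subtracted from $\tau_s(G)$ in Theorem~\ref{thm:main} are $o(|D|)$, hence $o(\tau_s(G))$ by \eqref{tau}.

Erd\H{o}s and Hanani~\cite{EH} proved that, for fixed $s$, the pairs of a $q$-element set can be covered by $(1+o(1))\binom q2/\binom s2$ subsets of cardinality $s$. With \eqref{tau}, this gives $\tau_s(G)=(1+o(1))\,q^2/(s-1)$ for the complete graph on $q$ vertices.
\end{proof}

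For $s=2$, we conclude that the compact linearization has asymptotically the fewest constraints among all strong linearizations with $o(q|E|)$ variables. Indeed, a competitor with fewer constraints and that many variables has size $o(q|E|)$. For the general QAP, the range $o(q^5)$ cannot be enlarged, because clusters of three vertices halve the number of constraints and use $O(q^5)$ variables.

Up to constant factors, we can also treat small label sets and sizes up to the number of feasible points.

\begin{corollary}\label{cor:range}
Let $G$ be the complete graph on $\kappa$ vertices, let $q\ge2$, and let $(\kappa q)^3\le r\le q^\kappa$. The minimum number of constraints of a strong linearization of $\SA(G,q)$ of size at most $r$ is
\[
\Theta\Big(\frac{\kappa^2q\log q}{\log r}\Big),
\]
with absolute implied constants.
\end{corollary}

\begin{proof}
Let $\ell=\log_qr$, so that $3\le\ell\le\kappa$. For the lower bound, take $s=\lceil3\ell\rceil\ge9$. Then
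\[
s(s+1)\,r\,q^{-s-1}\le s(s+1)\,2^{-2s/3-1}\le1\le\tau_s(G)/2 .
\]
Theorem~\ref{thm:main}(a) and \eqref{tau} give $m\ge(q-1)\kappa(\kappa-1)/(6\ell)$.

For the upper bound, let $b=\lceil\ell/6\rceil<\kappa$. Split $V$ into $\lceil\kappa/b\rceil$ groups of at most $b$ vertices, and take the unions of two groups as clusters. Their total cardinality is at most $\kappa^2/b\le6\kappa^2/\ell$. Lemma~\ref{l:cluster} gives at most $\kappa+6q\kappa^2/\ell$ constraints and size at most $\kappa^2q^{2b}\le\kappa^2q^2r^{1/3}\le r$.
\end{proof}

With $q=2$, we see that all products of $n$ unconstrained binary variables have a strong linearization of polynomial size with $O(n^2/\log n)$ constraints, and that this order is optimal. For fixed $0<\varepsilon<1$, a strong linearization with at most $n^{2-\varepsilon}$ constraints must have $2^{\Omega(n^\varepsilon)}$ variables.

So far, $E$ contained all products between adjacent vertices. For a disjoint problem with arbitrary $E$, let $R$ be the number of pairs $(j,k)\in N\times K$ for which the set
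\[
I_{jk}=\{i\in A_k\mid\{i,j\}\in E\}
\]
is nonempty.

\begin{theorem}\label{thm:sparse}
Every disjoint problem has a strong linearization with at most $2R+|K|$ constraints and $|E|$ auxiliary variables. Every strong linearization of size $r$ has at least $R/(4\log_2(2r))$ constraints.
\end{theorem}

\begin{proof}
The construction and its verification follow~\cite[Theorem~6]{Mallach2}. Impose \eqref{assign}, $x\ge0$, $y\ge0$ and, whenever $I_{jk}\ne\emptyset$,
\[
\sum_{i\in I_{jk}}y_{ij}\le x_j,\qquad\sum_{i\in I_{jk}}(x_i-y_{ij})\le1-x_j .
\]
These inequalities hold for $x\in X$ and $y_{ij}=x_ix_j$. The first family implies $y_{ij}\le x_j$ and $y_{ij}\le x_i$. All summands in the second family are then nonnegative, so it implies $x_i-y_{ij}\le1-x_j$.

For the lower bound, fix an element $i(j,k)$ of every nonempty $I_{jk}$. Let $R_j$ be the number of these elements for a given $j$, so that $R=\sum_jR_j$. Independently for each $k$, choose a nonempty proper subset $S_k$ of $A_k$ uniformly at random. By symmetry under complementation, each element of $A_k$ lies in $S_k$ with probability $1/2$. Let $x^0$ select the smallest element of every $S_k$, and let $J=N\setminus\bigcup_kS_k$.

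For $j\in N$, define $x^j\in X$ as follows. In the set that contains $j$, it selects $j$. In any other set $A_k$, it selects $i(j,k)$ if this element is defined and lies in $S_k$, and it agrees with $x^0$ otherwise. The $R_j$ coordinates $x^j_{i(j,k)}$ are then independent uniform bits. Moreover, $x^j$ is independent of the event $j\in J$.

Put $\omega=\log_2(2r)$, and call a bound $t$ \emph{wide for $j$} if $\lambda^{i(j,k)\,j}_t>0$ for more than $\omega$ indices $k$. By (F1), more than $\omega$ of the coordinates $x_{i(j,k)}$ are then constant on $X_t$. Such a bound is thus open at $x^j$ with probability at most $2^{-\omega}=1/(2r)$. Call $j$ \emph{good} if $j\in J$ and no bound that is wide for $j$ is open at $x^j$. Each $j$ is good with probability at least $1/4$.

For good $j$, let $T_j$ consist of the bounds $t$ that are open at $x^j$ and have $\lambda^{i(j,k)\,j}_t>0$ for some $k$. For the other $j\in J$, let $T_j=\emptyset$. The support of $x^j$ meets $J$ only in $j$, so (F1) shows that Lemma~\ref{l:rank} applies.

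For good $j$, consider the $R_j$ rows $i(j,k)$ of $\Lambda_j$. None of them is zero, by (F2), and each column has at most $\omega$ nonzero entries in them. A maximal independent set of columns must have a nonzero entry in each of these rows, so $\rank\Lambda_j\ge R_j/\omega$. Taking expectations in Lemma~\ref{l:rank} gives $m\ge R/(4\omega)$.
\end{proof}

\section{Linearizations Tailored to an Objective Function}\label{s:tailored}

If the products occur only in the objective function, there is no need to represent them individually. Let $f(x)=\sum_{\{i,j\}\in E}d_{ij}x_ix_j$, regarded as a polynomial on $\mathbb R^n$. A \emph{linearization of $f$} is a linear system in $z=(x,z')$, with solution set $Z$, together with one affine function $\varphi$. We require that each $x\in X$ extends to a point $z^x\in Z$ with $\varphi(z^x)=f(x)$. The system may depend on $d$ in any way.

For $p\in\conv X$, let
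\[
h(p)=\inf\{\varphi(p,z')\mid(p,z')\in Z\},
\]
and let $g(p)$ be the corresponding value for the standard linearization. Note that $g(p)\le f(p)$. Given $\rho\ge1$, we impose the following weak requirement on the relaxation.

\begin{cond}\label{c:rho}
For all $p\in\conv X$, we have $f(p)-h(p)\le\rho\,(f(p)-g(p))$.
\end{cond}

For $\rho=1$, this says that the relaxation is at least as strong as the standard one. In the next theorem, $\rho$ may depend arbitrarily on $n$.

\begin{theorem}\label{thm:tailored}
Let $\rho\ge1$. In each of the following cases, there are rational coefficients $d_{ij}\le0$ such that the size $r$ of every linearization of $f$ that satisfies Condition~\ref{c:rho} obeys the stated bound.
\begin{itemize}
\item[(a)] For $X=\{0,1\}^n$ and any $E$: $\ r\ge|E|/16$.
\item[(b)] For any disjoint problem with $|A_k|\le q$ for all $k\in K$: $\ r\ge|E|/(64(q-1))$.
\item[(c)] For the general QAP of order $q\ge8$: $\ r\ge\lfloor q/8\rfloor^3/4$.
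\end{itemize}
\end{theorem}

All three cases follow from one lemma. Let $N_1,N_2\subseteq N$ be disjoint, and let $E'$ be the set of pairs $(i,j)\in N_1\times N_2$ with $\{i,j\}\in E$. A \emph{square} for $(i,j)\in E'$ consists of four points
\[
x,\quad x+\Delta_1,\quad x+\Delta_2,\quad x'=x+\Delta_1+\Delta_2
\]
of $X$ such that, on the coordinates in $N_1\cup N_2$, the vector $\Delta_1$ equals the unit vector $e_i$ and $\Delta_2$ equals $-e_j$. We call $x$ its \emph{start} and $x'$ its \emph{end}. A family of squares is \emph{proper} if no two of its squares for the same pair $(i,j)$ have the same start or the same end.

\begin{lemma}\label{l:squares}
Let $\mathcal Q$ be a nonempty proper family of squares, let $\mu$ be a probability distribution on $X$, and let $\rho\ge1$. There are rational $w_{ij}>0$ such that every linearization of $f(x)=-\sum_{(i,j)\in E'}w_{ij}x_ix_j$ that satisfies Condition~\ref{c:rho} has size
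\[
r\ge\frac12\sum_{\mathcal Q}\min\{\mu(x),\mu(x')\},
\]
where $x$ and $x'$ denote the start and the end of each square.
\end{lemma}

\begin{proof}
Put $\Gamma=9\rho|X|$ and choose a rational $\theta$ with $0<\theta\le1/(2|E'|\Gamma)$. Give the pairs in $E'$ the weights $\theta^{5^k}$, $k=1,\dots,|E'|$, in any order. The weights sum to at most $1$, and the intervals $[w^2,\sqrt w\,]$ for different weights $w$ are disjoint. Let $w_{\min}$ be the smallest weight and put $\delta=w_{\min}/(4\Gamma)$. Since $\mathcal Q$ is proper, the claimed bound is at most $|E'|/2$. We may thus assume that $r\le|E'|$.

\emph{Step 1: a test point near each start.} Fix a start $x$. Let $Y$ be the set of all points $x+\Delta_1$ and $x+\Delta_2$ of the squares in $\mathcal Q$ that start at $x$. Draw a random point $\xi$ uniformly from $Y$ with probability $\delta$ and uniformly from $X$ with probability $\delta^2$, and let $\xi=x$ otherwise. The point $p=\Ex\,\xi$ lies in $\conv X$, and $\|p-x\|_\infty\le2\delta$.

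The function $f$ is a quadratic form that vanishes on every $\Delta_1$ and $\Delta_2$, and $|f|\le1$ on $[-1,1]^n$. Hence
\[
\Ex f(\xi)-f(p)=\Ex f(\xi-x)-f(p-x)\le\delta^2+4\delta^2 .
\]
The error of the standard linearization at $p$ is
\[
f(p)-g(p)=\sum_{(i,j)\in E'}w_{ij}\min\{p_i(1-p_j),\,p_j(1-p_i)\}.
\]
Passing from $x$ to a point of $Y$ never decreases a coordinate in $N_1$ and never increases one in $N_2$. So $1-p_i\le\delta^2$ if $x_i=1$, and $p_j\le\delta^2$ if $x_j=0$. In the remaining case, $p_i(1-p_j)\le4\delta^2$. Thus $f(p)-g(p)\le4\delta^2$, and Condition~\ref{c:rho} gives
\begin{equation}\label{gap}
\Ex f(\xi)-h(p)\le5\delta^2+4\rho\delta^2\le9\rho\delta^2 .
\end{equation}

\emph{Step 2: the dual solution at the test point.} Let $u_1,\dots,u_r$ be the slacks of the inequalities of the system. The LP that defines $h(p)$ is feasible because $p\in\conv X$, and it is bounded by \eqref{gap}. By LP duality, there are numbers $\gamma_t(x)\ge0$ and an affine function $\ell_x$ of the original variables such that $\ell_x(p)=h(p)$ and $\varphi-\ell_x=\sum_t\gamma_t(x)u_t$ on $Z$. For $\bar x\in X$, define
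\begin{equation}\label{factor}
M_x(\bar x)=f(\bar x)-\ell_x(\bar x)=\sum_t\gamma_t(x)\,u_t(z^{\bar x})\ge0 .
\end{equation}
By \eqref{gap}, $\Ex M_x(\xi)\le9\rho\delta^2$. Every point of $X$ has probability at least $\delta^2/|X|$, and every point of $Y\cup\{x\}$ has probability at least $\delta/|X|$. Therefore
\begin{equation}\label{Mbounds}
M_x\le\Gamma\ \text{ on }X,\qquad M_x\le\Gamma\delta=w_{\min}/4\ \text{ on }Y\cup\{x\}.
\end{equation}
For a square in $\mathcal Q$ with pair $(i,j)$, start $x$ and end $x'$, the affine terms cancel in the second difference of $M_x$. This gives
\begin{equation}\label{second}
M_x(x')=w_{ij}+M_x(x+\Delta_1)+M_x(x+\Delta_2)-M_x(x)\in[w_{ij}/2,\ 2w_{ij}].
\end{equation}

\emph{Step 3: counting.} Discard every $t$ with $u_t(z^{\bar x})=0$ for all $\bar x\in X$. Scale the other inequalities so that $\max_{\bar x\in X}u_t(z^{\bar x})=1$, and scale their multipliers inversely. By \eqref{factor} and \eqref{Mbounds}, $\gamma_t(x)/\Gamma\le1$ for every start $x$.

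Consider a square in $\mathcal Q$ whose pair has weight $w$. By \eqref{second}, the largest term of \eqref{factor} for $\bar x=x'$ has an index $t$ with
\[
w^2\le\frac{w}{2r\Gamma}\le\frac{\gamma_t(x)}{\Gamma}\cdot u_t(z^{x'})\le\frac{2w}{\Gamma}\le w .
\]
Both factors in the middle lie in $[0,1]$, so the smaller one lies in $[w^2,\sqrt w\,]$. If this is the first factor, we charge the square to the triple $(\text{start},t,x)$. Otherwise, we charge it to $(\text{end},t,x')$.

A triple determines the value of the factor in question. As the intervals are disjoint, it determines $w$ and hence the pair $(i,j)$. As $\mathcal Q$ is proper, it determines the square. Every triple is thus charged at most once, and
\[
\sum_{\mathcal Q}\min\{\mu(x),\mu(x')\}\le\sum_t\Big(\sum_{x\in X}\mu(x)+\sum_{x'\in X}\mu(x')\Big)\le2r .
\]
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tailored}]
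In each case, we apply Lemma~\ref{l:squares} and give the products outside $E'$ the coefficient zero.

(a) Partition $N$ into $N_1$ and $N_2$ such that $|E'|\ge|E|/2$. Let $\mathcal Q$ be the family of all squares, which is proper, and let $\mu$ be uniform. Each pair in $E'$ has $2^{n-2}$ squares, so $r\ge|E'|/8\ge|E|/16$.

(b) For each $k$, choose an element $o_k\in A_k$ and a side in $\{1,2\}$. Let $N_1$ and $N_2$ be the unions of the sets $A_k\setminus\{o_k\}$ on the respective sides. Under independent uniform choices, each product belongs to $E'$ with probability at least $1/8$. Fix a choice with $|E'|\ge|E|/8$.

Let $\mu$ select independently in each $A_k$, giving probability $\eta=1/(2(q-1))$ to every element other than $o_k$. Then $o_k$ has probability at least $1/2$. For $(i,j)\in E'$ with $i\in A_k$ and $j\in A_l$, take one square for each start $x\in X$ that selects $o_k$ and $j$. Here $\Delta_1$ replaces $o_k$ by $i$, and $\Delta_2$ replaces $j$ by $o_l$. This family is proper. Both $\mu(x)$ and $\mu(x')$ are at least $\eta/2$ times the probability of the selections outside $A_k\cup A_l$. Each pair thus contributes at least $\eta/2$ to the sum in the lemma, and $r\ge|E'|\eta/4\ge|E|/(64(q-1))$.

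(c) Let $k=\lfloor q/8\rfloor$. Form two disjoint sides, each with $4k$ vertices and $4k$ labels, and fix a bijection between the remaining vertices and labels. On each side, mark $2k$ vertices and $2k$ labels. Let $N_1$ and $N_2$ consist of the pairs of a marked vertex and a marked label on the respective side.

Every matching $H_1\subseteq N_1$ extends to a bijection of side 1 that uses no further pair of $N_1$: give the unmatched marked vertices unmarked labels and complete arbitrarily. Fix one such extension for each $H_1$, and do the same for the matchings $H_2\subseteq N_2$. This defines distinct points $x(H_1,H_2)\in X$.

The starts are the points with $|H_1|=k$ and $|H_2|=k+1$. From a start, we may add any of $k^2$ pairs to $H_1$ and delete any of $k+1$ pairs from $H_2$. The two operations change disjoint sets of coordinates, so they yield $k^2(k+1)$ squares per start. The resulting family is proper. Its ends are the points with $|H_1|=k+1$ and $|H_2|=k$, and by symmetry there are as many ends as starts. With $\mu$ uniform on all starts and ends, the lemma gives $r\ge k^2(k+1)/4$.
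\end{proof}

The system \eqref{std} has size $4|E|$. Hence (a) is tight up to a constant factor for every $E$, and so is (b) for bounded $q$. Part (c) rules out any general QAP model that has $O(q^2)$ variables and constraints and is as strong as the standard linearization.

In case (a), the function $f$ is submodular and $g$ is its convex envelope on the cube. The epigraph of this envelope can therefore have extension complexity $\Theta(n^2)$. Some freedom in the coefficients is necessary for a statement that covers every $E$. If all $\binom n2$ coefficients equal $-1$, then $g$ is the support function of a permutahedron, and $O(n\log n)$ inequalities suffice by~\cite{Goemans} and LP duality.

\section{Conclusion and Final Remarks}\label{s:concl}

We have extended the search for a most compact linearization from products of assignment constraints to all linear systems that are at least as strong as the standard linearization. For assignment and semi-assignment problems with many labels, the equations of Liberti and Mallach are asymptotically optimal in this much larger class, as long as there are $o(q|E|)$ variables. With more variables, the optimum is governed by the covering numbers $\tau_s(G)$. For unconstrained problems, knowing the objective function reduces the worst-case size by at most a constant factor.

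Two limitations should be noted. The bounds of Sect.~\ref{s:rows} apply to systems that represent every product. For tailored systems, Theorem~\ref{thm:tailored} bounds the size but not the number of constraints alone, and for the QAP it leaves a gap between $\Omega(q^3)$ and $O(q^4)$. Moreover, its coefficients range over doubly exponentially different magnitudes. It thus applies to every method whose size is bounded in terms of the sets $A_k$ and $E$, but it makes no claim about coefficients of small encoding length.

\end{document}
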